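# The Q-Property of the Second Order Cone Linear Complementarity Problem Is ∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Krylov subspace method of Zhang, Yang, Shen and Li solves the second order cone linear complementarity problem (SOCLCP) when its matrix has the globally uniquely solvable property. Once that assumption is dropped, the first question is whether a solution still exists for every right-hand side, that is, whether the matrix has the Q-property. In this paper, we show that deciding this for a rational matrix is ∀ℝ-complete for every fixed number of cones, including one. The dimensions of the cones are part of the input. With two or more cones, the same holds for $R_0$ matrices, whose solution sets are all bounded. Both results come from a realization theorem: every set defined by strict homogeneous quadratic inequalities with rational coefficients is a linear image of the set of unsolvable right-hand sides of an SOCLCP of polynomial size.

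**Key words.** Second order cone, linear complementarity problem, Q-property, $R_0$-property, matrix pencil, existential theory of the reals

**AMS subject classifications.** 90C33, 68Q17, 15A22, 14P10

## 1 Introduction

Let $\mathbb K^n=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1}:\|\bar x\|\le x_1\}$ be the second order cone, and let $\mathbb K_{\times m}=\mathbb K^{n_1}\times\dots\times\mathbb K^{n_m}$. Given a square matrix $M$ and a vector $q$, the *second order cone linear complementarity problem* (SOCLCP) asks for $x$ such that
$$x\in\mathbb K_{\times m},\qquad Mx+q\in\mathbb K_{\times m},\qquad x^\top(Mx+q)=0. \tag{1.1}$$
We write $\mathrm{UNS}(M,\mathbb K_{\times m})$ for the set of all $q$ for which (1.1) has no solution. The matrix $M$ has

- the *Q-property* if this set is empty;
- the *$R_0$-property* if $x=0$ is the only solution for $q=0$;
- the *globally uniquely solvable* (GUS) property if every $q$ gives exactly one solution.

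The Q- and $R_0$-properties together say that every solution set is nonempty and bounded.

For one cone, Yang and Yuan [17] characterized the GUS property by eigenvectors and by quadratic inequalities on the boundary of the cone. Their theorem underlies the bisection-Newton iteration [18] and the Krylov subspace method of Zhang, Yang, Shen and Li [19]. The latter follows the curve $x(s)=-(M-sJ)^{-1}q$, where $J=\mathrm{diag}(1,-1,\dots,-1)$, and it rests on a full description of the sign of $h(s)=x(s)^\top Jx(s)$. Its authors ask what happens without the GUS property, and what carries over to several cones.

Without GUS, the existence of solutions is itself in question. On a second order cone, the Q-property has been studied for special maps, such as quadratic representations [10], Z-transformations [6] and rank-one maps [13]. Sufficient conditions, and the class having both the Q- and $R_0$-properties, are treated in [5, 8]. For the classical problem over $\mathbb R^n_+$ [1], several matrix classes are coNP-complete to recognize [2, 16], but those results use an unbounded number of half-lines. When the number of cones is fixed, the algorithm of Grigoriev and Pasechnik [7] decides each instance of (1.1) in polynomial time, and it also decides the GUS and $R_0$-properties. One may therefore hope for a usable characterization of the Q-property, along the lines of [17].

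In this paper, we determine the exact complexity of that question. For every fixed $m\ge1$, recognizing the Q-property of a rational matrix is ∀ℝ-complete. It is thus polynomially equivalent to deciding that an arbitrary system of polynomial equations has no real solution. For $m\ge2$ this remains true for $R_0$ matrices. Hence there is no polynomial time test unless $\mathrm P=\mathrm{NP}$, and failure of the Q-property has no short, efficiently checkable certificates unless $\mathrm{NP}=\exists\mathbb R$.

The proofs run the analysis of [19] backwards: we prescribe the function $h$ and construct the matrix. The obstacle is that $q$ is arbitrary, so we cannot prescribe $h$ for all $q$. We overcome it by arranging that a combination of two or three values of $h$ is semidefinite in the relevant parameters, apart from one small square. This confines every unsolvable $q$ to a thin neighborhood of a subspace on which $h$ is known exactly.

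The article is organized as follows. Section 2 recalls known results and states the main theorems. Section 3 restates the SOCLCP in terms of a matrix pencil, and section 4 encodes quadratic inequalities in a curve. Sections 5 and 6 treat one cone and two cones, respectively. Section 7 concludes.

**Notation.** For a vector $u$, $u_1$ is its first entry and $\bar u$ is the vector of its other entries. We put $[u,v]=u^\top Jv$, and write $\mathbb K$ for the second order cone of the appropriate dimension. Norms are Euclidean unless indicated, $X\succ0$ means that $X$ is positive definite, and $\otimes$ is the Kronecker product. The unit vectors of $\mathbb R^n$ are $e_1,\dots,e_n$. Those of the coefficient space $\mathbb R^{D+1}$ used from section 4 on are $\mathsf e_0,\dots,\mathsf e_D$.

## 2 Basic properties of SOCLCP and main results

**Lemma 2.1** ([17]). *Nonzero vectors $x,y\in\mathbb K$ satisfy $x^\top y=0$ if and only if $x\in\partial\mathbb K$ and $y=sJx$ for some $s>0$.*

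The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$; see [15]. We use three known facts.

**Theorem 2.1.**

(i) ([12, 14]; see also [11].) *Given rational symmetric $d\times d$ matrices $F_1,\dots,F_I$, it is $\exists\mathbb R$-hard to decide whether*
$$\Omega=\{\xi\in\mathbb R^d:\ \xi^\top F_i\xi>0,\ i=1,\dots,I\} \tag{2.1}$$
*is nonempty.*

(ii) ([7, Theorem 1.2 and Corollary 1.6].) *Whether a fixed number of quadratic equations has a real solution can be decided with polynomially many arithmetic operations and sign tests. For rational data, the bit complexity is polynomial.*

(iii) ([3].) *A problem is in $\exists\mathbb R$ if its positive instances, and only those, have real witnesses accepted by a polynomial time real RAM algorithm.*

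Part (i) is the hardness of realizing a simple order type of points $p_i$ in the plane. Each orientation condition $\pm\det(p_j-p_i,p_k-p_i)>0$ has the form used in (2.1).

Our main result is the following.

**Theorem 2.2.** *Let $\Omega$ be given by (2.1), with rational $F_i$ and $I\ge1$. The following can be computed in polynomial time.*

(a) *An integer $n$ and rational matrices $M$, $L$ such that $L\,\mathrm{UNS}(M,\mathbb K^n)=\Omega$.*

(b) *For any fixed $l\ge1$, an integer $n$ and rational matrices $\widetilde M$, $L$ such that $\widetilde M$ has the $R_0$-property on $\mathbb K^n\times\mathbb K^l$ and $L\,\mathrm{UNS}(\widetilde M,\mathbb K^n\times\mathbb K^l)=\Omega$.*

Sections 3–6 prove this theorem. We first draw its consequences.

**Theorem 2.3.** *Fix $m\ge1$. Given $n_1,\dots,n_m$ and a rational matrix $M$, deciding whether $M$ has the Q-property on $\mathbb K_{\times m}$ is $\forall\mathbb R$-complete. If $m\ge2$, the problem remains $\forall\mathbb R$-complete for matrices with the $R_0$-property.*

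*Proof.* Membership in a second order cone is one linear and one quadratic inequality. With squared slack variables, (1.1) therefore becomes $4m+1$ quadratic equations. By Theorem 2.1(ii), a real vector $q$ can be verified to be unsolvable in polynomial time on a real RAM. By Theorem 2.1(iii), the Q-property is in $\forall\mathbb R$. Taking $q=0$ and adding $\|x\|^2=1$ shows that the $R_0$-property can be tested in polynomial time.

The matrices of Theorem 2.2 have the Q-property exactly when $\Omega=\emptyset$. Theorem 2.1(i) gives hardness for $m=1$, and for $m=2$ with the $R_0$-property. Adding further cones, with identity blocks on the diagonal, changes neither property. □

For an $R_0$ matrix, solutions stay bounded when $q$ does. The unsolvable set is therefore open, and it contains rational points if it is nonempty. These points can be very long to write down, as happens for order types [4].

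**Corollary 2.1.** *For each $d$ there is a rational $R_0$ matrix on two cones, of bit size polynomial in $d$, which lacks the Q-property, and for which every rational unsolvable $q$ has bit size at least $c\,2^d-\mathrm{poly}(d)$. Here $c>0$ is an absolute constant.*

*Proof.* Apply Theorem 2.2(b) to the forms $\xi_0^2-2\xi_0\xi_1$, $\ \xi_0\xi_i$ $(1\le i\le d)$ and $\xi_i^2-\xi_0\xi_{i+1}$ $(1\le i<d)$. Then $\Omega\ne\emptyset$, and $0<\xi_d/\xi_0<2^{-2^{d-1}}$ on $\Omega$. For $\xi=Lq$, the bit size of this ratio is at most linear in the total bit size of $L$ and $q$. □

## 3 Transform SOCLCP into a contact problem

Let $P(t)=P_0+tP_1$ be an $n\times n$ pencil, and let $t_-<t_+$ with $P(t_+)$ nonsingular. For $r\in\mathbb R^n$ put
$$M=-JP(t_+)^{-1}P(t_-),\qquad q=JP(t_+)^{-1}r. \tag{3.1}$$

**Definition 3.1.** A *contact* for $r$ is a pair $(t,u)\in[t_-,t_+]\times\mathbb K$ such that $P(t)u=r$, and such that $u\in\partial\mathbb K$ if $t_-<t<t_+$.

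The next lemma is the trichotomy of [18, 19] after a change of parameter.

**Lemma 3.1.** *The solutions of (1.1) on $\mathbb K^n$ with data (3.1) are the vectors $x=(1-\vartheta)u$, where $(t,u)$ is a contact for $r$ and $\vartheta=(t-t_-)/(t_+-t_-)$.*

*Proof.* The relation $y=Mx+q$ reads $P(t_-)x+P(t_+)Jy=r$. By Lemma 2.1, the orthogonal pairs in $\mathbb K\times\mathbb K$ are those with $x=(1-\vartheta)u$ and $Jy=\vartheta u$, where $\vartheta\in[0,1]$, $u\in\mathbb K$, and $u\in\partial\mathbb K$ if $0<\vartheta<1$. For such a pair the relation becomes $P(t)u=r$. □

Where $P(t)$ is nonsingular, we call $u(t)=P(t)^{-1}r$ the *curve* of $r$. If $r$ has no contact, two things follow.

- **(O1)** On a subinterval of $(t_-,t_+)$ where $P$ is nonsingular, the curve lies entirely in $\mathrm{int}\,\mathbb K$ or entirely outside $\mathbb K$.
- **(O2)** For $t\in[t_-,t_+]$, no line of solutions of $P(t)u=r$ meets $\mathbb K$. Indeed, $\mathbb K$ is closed and contains no line, so such a line would meet $\partial\mathbb K$.

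## 4 Encode quadratic inequalities in a curve

### 4.1 Parameters and a slack variable

Each construction below chooses a fixed number of rational parameters in succession. The last two are $\varepsilon$ and then $\eta$. "Sufficiently small" means below a threshold determined by the earlier data. Constants in $O(\cdot)$ may depend on all data chosen before $\eta$, but never on $\eta$ or on $r$.

These thresholds and constants come from norms of rational matrices, nonzero values of rational polynomials at rational points, and smallest eigenvalues of rational positive definite matrices. All of those data have polynomial bit size, so the quantities lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Every parameter can therefore be taken of polynomial bit size.

Put $\beta=(\xi,\beta_0,\delta)\in\mathbb R^{d+2}$. Let $Q_1,\dots,Q_N$ be all the quadratic forms $\xi^\top F_i\xi\pm\delta\beta'$, where $\beta'$ runs over the coordinates of $\beta$. Then
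$$\min_jQ_j(\beta)=\min_i\xi^\top F_i\xi-|\delta|\,\|\beta\|_\infty .$$
This has two consequences.

- **(S1)** If $\xi\in\Omega$, $\beta_0$ stays bounded and $\delta$ is small enough, then $Q_j(\beta)>0$ for all $j$.
- **(S2)** If $\delta\ne0$, $Q_j(\beta)\ge-O(\eta|\delta|\|\beta\|)$ for all $j$, and $\eta$ is sufficiently small, then $\xi\in\Omega$.

### 4.2 Tight matrices

Let $S$ be the shift on $\mathbb R^{D+1}$, with $S\mathsf e_i=\mathsf e_{i+1}$ and $S\mathsf e_D=0$. Put
$$R(t)=(I-tS)^{-1},\qquad w(t)=R(t)\mathsf e_0=(1,t,\dots,t^D)^\top.$$
For a symmetric matrix $X$, we call $w(t)^\top Xw(t)$ its *profile*, and we call $X$ a *Gram matrix* of that polynomial.

**Lemma 4.1.** *A rational polynomial $H$ of degree $2e$ that is positive on $\mathbb R$ has a rational positive definite Gram matrix of order $e+1$, computable in polynomial time.*

*Proof.* By the standard root bounds, $H-\epsilon_0\sum_{i=0}^et^{2i}$ is positive for some $\epsilon_0=2^{-\mathrm{poly}}$. A positive rational univariate polynomial can be written in polynomial time as a sum of squares of rational polynomials with nonnegative rational weights [9]. Add $\epsilon_0I$ to the resulting Gram matrix. □

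Let $p$ be a rational polynomial whose zeros are simple, rational and in $[-1,1]$. Let $\Lambda$ be a rational linear combination of the evaluations at these zeros, with $\Lambda[1]>0$. Define
$$X^\Lambda=\Lambda\big[R(t)^\top XR(t)\big].$$

**Definition 4.1.** $X$ is *tight* if $X\succ0$, $X^\Lambda\mathsf e_0=0$, and the trailing $D\times D$ block of $X^\Lambda$ is positive definite.

Let $H$ have a Gram matrix $\Gamma$ of order $D+1-\deg p$. Let $\Pi$ be the matrix of full row rank with
$$\Pi w(t)=p(t)\,(1,t,\dots,t^{D-\deg p})^\top,$$
and put $Y_H=\Pi^\top\Gamma\Pi$. This matrix has the following properties.

- Its profile is $p^2H$.
- $Y_Hw(t)=0$ at each zero $t$ of $p$. Consequently $Y_H^\Lambda\mathsf e_0=0$.
- If $\Gamma\succ0$, then $Y_H$ is positive semidefinite, and these vectors $w(t)$ span its kernel.

### 4.3 The curve $z(t)$

Let $X$ be rational and tight, with profile $f$. Let $\varphi_j=p^2H_j$ $(1\le j\le N)$ be rational polynomials of degree at most $2D$. Identify each $Q_j$ with its symmetric matrix, let $\Delta$ be the matrix of the form $\delta^2$, and set
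$$\mathbf X=X\otimes I+\varepsilon\sum_jY_{H_j}\otimes Q_j-\eta^2\,\mathsf e_0\mathsf e_0^\top\otimes\Delta. \tag{4.1}$$
For sufficiently small $\varepsilon$ and $\eta$, the eigenvalues of $\mathbf X$ are at least $\lambda_{\min}(X)/2$.

We can compute a rational rectangular matrix $C$ with $\mathbf X=C^\top C$. To do so, take an $LDL^\top$ factorization and write each pivot $a/b$ as $ab/b^2$. The binary expansion of $ab$ expresses it as a sum of polynomially many integer squares.

Put $T=C(S\otimes I)\mathbf X^{-1}C^\top$. This matrix is nilpotent. Every vector on which it acts has a unique form
$$z_0=C\omega+z^\perp,\qquad C^\top z^\perp=0.$$
Let $\beta\in\mathbb R^{d+2}$ be the leading block of $\omega$, and let $\zeta$ consist of the other blocks together with $z^\perp$. We use $(\beta,\zeta)$ as coordinates of $z_0$. Then
$$z(t):=(I-tT)^{-1}z_0=C(R(t)\otimes I)\omega+z^\perp .$$
For $\zeta=0$ this curve is $z^\circ(t):=C(w(t)\otimes\beta)$.

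**Lemma 4.2.** *For sufficiently small $\varepsilon$ and $\eta$, we have $z(t)=z^\circ(t)+O(\|\zeta\|)$ on $[-1,1]$, and*
$$\|z^\circ(t)\|^2=\|\beta\|^2f(t)+\varepsilon\sum_j\varphi_j(t)Q_j(\beta)-\eta^2\delta^2, \tag{4.2}$$
$$\Lambda\big[\|z(t)\|^2\big]\ge c_*\|\zeta\|^2-\Lambda[1]\,\eta^2\delta^2, \tag{4.3}$$
*where $c_*>0$ does not depend on $\eta$.*

*Proof.* The first claim holds because $\|C\|^2=\|\mathbf X\|=O(1)$, and (4.2) is immediate from (4.1).

The first two terms of (4.1) contribute to $\Lambda[\|z\|^2]$ the quadratic form in $\omega$ with matrix
$$X^\Lambda\otimes I+\varepsilon\sum_jY_{H_j}^\Lambda\otimes Q_j .$$
Its leading block row and column vanish, and its trailing part is positive definite for small $\varepsilon$. The leading block of $(R(t)\otimes I)\omega$ is $\beta$ for every $t$, so the third term contributes $-\Lambda[1]\eta^2\delta^2$. Finally, $z^\perp$ contributes $\Lambda[1]\|z^\perp\|^2$. □

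## 5 The case of one cone

This section proves Theorem 2.2(a).

### 5.1 Choose the tight matrix

Put $t_j=j/(4N)$ for $1\le j\le N$, and
$$\pi(t)=\prod_j(t^2-t_j^2),\qquad \pi_j(t)=\frac{\pi(t)}{t^2-t_j^2},\qquad W(t)=\frac{(t^2-\frac14)\,\pi(t)^2}{\frac34\,\pi(1)^2}.$$
As a function of $t^2$, $W$ is nonpositive up to $1/4$, has positive derivative beyond $1/4$, and equals $1$ at $1$. Hence $G=(1-W)/(1-t^2)$ is a polynomial of degree $4N$ that is positive on $\mathbb R$. We give it a positive definite Gram matrix by Lemma 4.1.

For $\rho\in(2/3,1)$ let $\kappa=1-\rho^2$, and take
$$p=t(1-t^2),\qquad D=2N+3,\qquad \Lambda[\phi]=\tfrac12\big(\phi(1)+\phi(-1)\big)-\kappa\,\phi(0).$$
Thus $\Lambda[1]=\rho^2$, $\Lambda[t^2]=\Lambda[t^4]=1$, and $\Lambda$ annihilates odd functions. Let $X=Z+\rho^5Y_G$, where $Z$ is zero outside its leading block
$$\begin{bmatrix}1&0&-\rho^3\\0&2\rho^3-\rho^5-\rho^2&0\\-\rho^3&0&\rho^5\end{bmatrix}.$$

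**Lemma 5.1.** *If $1-\rho$ is sufficiently small, then $X$ is tight. Its profile is*
$$f(t)=1-\rho^2t^2-\rho^5t^2(1-t^2)W(t). \tag{5.1}$$

*Proof.* The profile of $Z$ is $1-\rho^2t^2-\rho^5t^2(1-t^2)$, which gives (5.1).

The displayed block is positive definite, because $\rho^5>\rho^6$ and its middle entry is $\rho^2(1-\rho)(\rho^2+\rho-1)>0$. So $Z$ is positive definite on $\ker Y_G=\mathrm{span}\{w(0),w(1),w(-1)\}$, and $X\succ0$.

Entry $0$ of $Z^\Lambda\mathsf e_0$ is $\Lambda$ of the profile of $Z$, which is zero. Entry $1$ is $\Lambda$ of an odd function. Entry $2$ is $\Lambda[-\rho^3+\rho^5t^2]=0$. The other entries vanish, so $X^\Lambda\mathsf e_0=0$.

It remains to check the trailing block of $X^\Lambda$, and by continuity it suffices to do so at $\rho=1$. There $Z=(\mathsf e_0-\mathsf e_2)(\mathsf e_0-\mathsf e_2)^\top$, so $X$ is positive semidefinite with kernel $\mathrm{span}\{w(1),w(-1)\}$. Also $\kappa=0$, so $X^\Lambda$ is positive semidefinite, and $X^\Lambda\omega=0$ forces $R(\pm1)\omega\in\ker X$. Multiplying by $I-S^2$ gives $(I\pm S)\omega\in\mathrm{span}\{\mathsf e_0,\mathsf e_1\}$. Both $\omega$ and $S\omega$ then lie in this span, so $\omega\in\mathbb R\mathsf e_0$. □

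We apply section 4.3 with this $X$ and with
$$\varphi_j=p^2\,(\tfrac14-t^2)\,\pi_j^2 .$$
Note that $\varphi_j(t_j)>0$ and that $\varphi_i(t_j)=0$ for $i\ne j$.

### 5.2 Construct the pencil

We define $P(t)u=r$ as a system of equations, whose right-hand sides form $r$. The first group is
$$\begin{gathered}y_0=y,\qquad y_1-\rho ty_0=y',\qquad (I-tT)z=z_0,\\
-(t+\tfrac12)\alpha_-=c_-,\qquad (t-\tfrac12)\alpha_+=c_+,\qquad (t-\tfrac13)\alpha_0=c_0 .\end{gathered} \tag{5.2}$$
We collect its unknowns in the vector
$$v=(y_0+3\alpha_-+3\alpha_+,\ \ y_1-2\alpha_-+2\alpha_+,\ \ \alpha_-,\ \alpha_+,\ \alpha_0,\ z).$$
The coefficient vectors $k_\pm$ of $\alpha_\pm$ in $v$ lie in $\mathrm{int}\,\mathbb K$, since $3^2>2^2+1$.

The second group has six more unknowns:
$$\begin{aligned}(1+t)a-\tfrac54(1-t)v_1-a_1&=\gamma_0,&(1+t)a_1-a_2&=\gamma_1,&(1+t)a_2&=\gamma_2,\\
(1-t)b-\tfrac54(1+t)v_1-b_1&=\gamma_0',&(1-t)b_1-b_2&=\gamma_1',&(1-t)b_2&=\gamma_2'.\end{aligned} \tag{5.3}$$
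The vector
$$u=\big(\tfrac{a+b}2,\ \tfrac{a-b}2,\ \tfrac34v_1,\ \bar v,\ a_1,\ a_2,\ b_1,\ b_2\big)$$
is an invertible rational linear function of all the unknowns. It lies in $\mathbb K$ if and only if
$$a,b\ge0,\qquad ab\ge\tfrac9{16}v_1^2+\|\bar v\|^2+a_1^2+a_2^2+b_1^2+b_2^2. \tag{5.4}$$

Equations (5.2) and (5.3) define a rational pencil $P(t)$, singular only at $\pm1$, $\pm\frac12$ and $\frac13$. Let $M$ be given by (3.1) on $[t_-,t_+]=[-1,2]$. Let $L$ send $q$ to the part $\xi$ of the coordinate $\beta$ of $z_0$.

If all right-hand sides in (5.3) vanish and $t\ne\pm1$, then $a_1=a_2=b_1=b_2=0$ and
$$a=\frac54\,\frac{1-t}{1+t}\,v_1,\qquad b=\frac54\,\frac{1+t}{1-t}\,v_1,\qquad [u,u]=[v,v]. \tag{5.5}$$
For $|t|<1$ it follows that $u\in\mathbb K$ if and only if $v\in\mathbb K$, and likewise for the interiors. In particular, each $\ker P(\pm\frac12)$ is spanned by a vector in $\mathrm{int}\,\mathbb K$, namely the one obtained from $k_\pm$ by (5.5).

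### 5.3 Analyze the curve of an unsolvable right-hand side

**Lemma 5.2.** *Suppose that $r$ has no contact. Then $c_\pm>0$, and the solution $v(t)$ of (5.2) satisfies $v(\pm1)\in\mathbb K$ and $v(t)\notin\mathbb K$ for $|t|\le\frac14$.*

*Proof.* If $c_-=0$, the solutions of $P(-\frac12)u=r$ form a line with direction in $\mathrm{int}\,\mathbb K$, contrary to (O2).

Suppose $c_-<0$. Then $u(t)\in\mathrm{int}\,\mathbb K$ just to the right of $-\frac12$, and hence on $(-\frac12,\frac13)$ by (O1). Near $\frac13$, only the entry $\alpha_0$ of $u(t)$ can be unbounded, so (5.4) forces $c_0=0$. The limit of $u(t)$ at $\frac13$ then lies in $\mathbb K$ and on a line of solutions, again contrary to (O2).

Thus $c_->0$. By (O1), the curve lies in $\mathrm{int}\,\mathbb K$ on $(-1,-\frac12)$ and outside $\mathbb K$ on $(-\frac12,\frac13)$. The same argument at $\frac12$ gives $c_+>0$ and $u(t)\in\mathrm{int}\,\mathbb K$ on $(\frac12,1)$.

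Now let $e=1+t\downarrow0$. The functions $b$ and $v$ are analytic at $-1$, and $a_1=\gamma_1/e+\gamma_2/e^2$. The product $ab$ has a pole of order at most $3$, so $ab\ge a_1^2$ gives $\gamma_2=0$.

The system $P(-1)u=r$ therefore has a line of solutions, on which $a$ is free and $b=b(-1)$. If $b(-1)>0$, this line meets $\mathbb K$. Since $b(-1)\ge0$ by continuity, we must have $b(-1)=0$. Now $ab$ has a pole of order at most $1$, and $ab\ge a_1^2$ gives $\gamma_1=0$.

In the same way, $\gamma_2'=\gamma_1'=0$ and $a(1)=0$. Then (5.3) gives $\gamma_0=2a(1)=0$ and $\gamma_0'=2b(-1)=0$. So (5.5) applies, and the claims about $v$ follow from those about $u$ and from continuity at $\pm1$. □

**Lemma 5.3.** *If $\kappa$ and then $\eta$ are sufficiently small, and $r$ has no contact, then $\xi\in\Omega$.*

*Proof.* Put $c=c_-+c_+>0$ and $h(t)=[v(t),v(t)]$. In Steps 1 and 2, the constants in $O(\cdot)$ are absolute.

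*Step 1.* By Lemma 5.2, the two numbers
$$\begin{aligned}(v_1+v_2)(-1)&=(1-\rho)y+y'+2c_--\tfrac{10}3c_+,\\ (v_1-v_2)(1)&=(1-\rho)y-y'+2c_+-\tfrac{10}3c_-\end{aligned} \tag{5.6}$$
are nonnegative. Their sum is $2(1-\rho)y-\frac43c$. Hence $y>0$ and $c=O(\kappa y)$, and then (5.6) gives $y'=O(\kappa y)$. For small $\kappa$ we obtain $v_1(t)>0$ for $|t|\le\frac14$. Lemma 5.2 now yields
$$h(\pm1)\ge0,\qquad h(t)<0\quad\text{for }|t|\le\tfrac14. \tag{5.7}$$
In particular, $\Lambda[h]>0$.

*Step 2.* The terms of $v_1^2-v_2^2-\alpha_-^2-\alpha_+^2$ that do not involve $c_\pm$ contribute
$$\Lambda\big[y^2-(y'+\rho yt)^2\big]=-\rho^2y'^2$$
to $\Lambda[h]$. For the other terms, factor $v_1^2-v_2^2=(v_1+v_2)(v_1-v_2)$. At each of $t=\pm1$, one factor appears in (5.6) and is $O(\kappa y)$, while the other is $2y+O(\kappa y)$. The evaluation at $0$ has weight $\kappa$, and $c^2=O(\kappa yc)$. So the terms involving $c_\pm$ contribute
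$$-\tfrac43yc+O(\kappa yc)\le-yc$$
for small $\kappa$. Moreover, $\Lambda[\alpha_0^2]=(\frac{45}{32}-9\kappa)c_0^2\ge c_0^2$. Together with (4.3), this gives
$$0<\Lambda[h]\le\rho^2\eta^2\delta^2-\rho^2y'^2-yc-c_0^2-c_*\|\zeta\|^2. \tag{5.8}$$

*Step 3.* By (5.8), $\delta\ne0$, each of $y'$, $c_0$, $\|\zeta\|$ is $O(\eta|\delta|)$, and $yc=O(\eta^2\delta^2)$. Let $h_{\rm e}(t)=\frac12(h(t)+h(-t))$. For $t=1$ and for $|t|\le\frac14$, (4.2) and (5.1) give
$$\begin{aligned}h_{\rm e}(t)={}&(y^2-\|\beta\|^2)(1-\rho^2t^2)+\|\beta\|^2\rho^5t^2(1-t^2)W(t)\\&-\varepsilon\sum_j\varphi_j(t)Q_j(\beta)+O(\eta|\delta|\|\beta\|).\end{aligned}$$
From $h_{\rm e}(1)\ge0$ we get $y^2-\|\beta\|^2\ge-O(\eta|\delta|\|\beta\|)$. Since $W(t_j)=0$ and $h_{\rm e}(t_j)<0$, it follows that
$$\varepsilon\varphi_j(t_j)Q_j(\beta)\ge-O(\eta|\delta|\|\beta\|)$$
for every $j$. Now apply (S2). □

### 5.4 Construct an unsolvable right-hand side

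**Lemma 5.4.** *Every $\xi\in\Omega$ comes from a vector $r$ that has no contact.*

*Proof.* Take $\beta_0=0$. By (S1), choose $\delta>0$ with all $Q_j(\beta)>0$. Set $\zeta$, $y'$, $c_0$ and the right-hand sides of (5.3) to zero. Define $y>0$ by
$$(\|\beta\|^2-y^2)(1-\rho^2/4)=\eta^2\delta^2 .$$
Let $v^\circ(t)=(y,\rho yt,0,0,0,z^\circ(t))$. By (4.2) and (5.1),
$$[v^\circ,v^\circ]=(t^2-\tfrac14)\Big(\rho^2(\|\beta\|^2-y^2)+\frac{\|\beta\|^2\rho^5t^2(1-t^2)\pi^2}{\frac34\pi(1)^2}+\varepsilon p^2\sum_j\pi_j^2Q_j(\beta)\Big).$$
The second factor is positive on $[-1,1]$. So $v^\circ(t)\in\mathrm{int}\,\mathbb K$ for $\frac12<|t|\le1$, and $v^\circ(t)\notin\mathbb K$ for $|t|<\frac12$.

Take $c_-=c_+>0$, so that $v=v^\circ+\alpha_-k_-+\alpha_+k_+$. For $|t|<\frac12$ the added vector lies in $-\mathbb K$, and hence $v(t)\notin\mathbb K$. For $\frac12<|t|<\frac12+e_*$, with $e_*>0$ independent of $c_\pm$, the added vector lies in $\mathbb K$. On the compact set $\frac12+e_*\le|t|\le1$, it tends uniformly to zero with $c_\pm$. For small $c_\pm$ we therefore have $v(t)\in\mathrm{int}\,\mathbb K$ whenever $\frac12<|t|\le1$.

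By (5.5), there is no contact at a point of $(-1,1)$ where $P$ is nonsingular. The remaining values of $t$ are as follows.

- At $t=\pm\frac12$ the system has no solution, since $c_\pm\ne0$.
- At $t=\frac13$ only $\alpha_0$ is free. The solution with $\alpha_0=0$ is outside $\mathbb K$, and therefore all solutions are.
- At $t=-1$ every solution has $b=0$, and at $t=1$ every solution has $a=0$. In both cases $v_1>0$, so (5.4) fails.
- For $1<t\le2$ we have $v_1=y+3c_+/(t^2-\frac14)>0$, so $a<0$ by (5.5). □

Lemmas 3.1, 5.3 and 5.4 prove Theorem 2.2(a).

**Remark 5.1.** This $M$ does not have the $R_0$-property, because $\ker P(-1)$ contains a boundary ray of $\mathbb K$. Its unsolvable set lies in a subspace of codimension six. The next section shows that a second cone removes this degeneracy.

## 6 The case of two cones with the $R_0$-property

This section proves Theorem 2.2(b). The symbols introduced in section 5 are now given new values.

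### 6.1 Choose the tight matrix

Put $t_j=\frac12+\frac{j}{4N+4}\in(\frac12,\frac34)$, $\pi=\prod_j(t-t_j)$ and $\pi_j=\pi/(t-t_j)$. For $0<k<\frac14$ take
$$p=t(1-t),\qquad D=N+3,\qquad \Lambda[\phi]=\phi(0)-k^2\phi(1),\qquad \theta=\frac{2k^2}{1+k^2}<k.$$
For an integer $A>0$, define
$$\ell=k(1-t)+t,\qquad V=A(1-t)-t,\qquad U=\ell+pV,$$
$$B=(t-\tfrac12)\,\pi^2\,\big(\sigma_0(1-t)+\sigma_1t+tp\big).$$
The constants $\sigma_0,\sigma_1>0$ are determined by
$$B(0)=-2(k-\theta)-2kA,\qquad B(1)=2-2(k-\theta).$$
These values make
$$H=V^2+\frac{2(k-\theta)+2\ell V+B}{p}$$
a polynomial. It is monic of degree $2N+2$.

On $[0,1]$ we have $U\ge k(1-t)+\frac34t\ge k$, with $U(0)=k$ and $U(1)=1$. Also $B<0$ on $[0,\frac12)$ and $B\ge0$ on $[\frac12,1]$.

Let $Z$ be the Gram matrix of $k^2(1-t)^2+2\theta p+t^2$ that is zero outside its leading $2\times2$ block. Then $w(0)^\top Zw(1)=\theta$.

**Lemma 6.1.** *If $A$ is sufficiently large and then $k$ is sufficiently small, $H$ has a rational Gram matrix for which $X=Z+Y_H$ is tight. The profile of $X$ is $f=U^2+pB$.*

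*Proof.* The profile of $Z$ equals $\ell^2-2(k-\theta)p$, and adding $p^2H$ gives $U^2+pB$.

At $k=0$ we have $H=V^2+2A+(B-2t^2)/p$. The last term is then a monic polynomial of even degree that does not depend on $A$. So $H>0$ on $\mathbb R$ for some $A=2^{\mathrm{poly}}$, and Lemma 4.1 gives a positive definite Gram matrix. For small $k>0$, the coefficients of $H$ change by $O(k)$, and an $O(k)$ change of this matrix is a positive definite Gram matrix of the new $H$.

Since $\theta<k$, the leading block of $Z$ is positive definite, and hence $X\succ0$. The first two entries of $Z^\Lambda\mathsf e_0$ are $k^2-k^2=0$ and $(\theta-k^2)-k^2(1-\theta)=0$. So $X^\Lambda\mathsf e_0=0$.

At $k=0$, the matrix $X^\Lambda=\mathsf e_1\mathsf e_1^\top+Y_H$ is positive semidefinite with kernel $\mathbb R\mathsf e_0$. Its trailing block therefore stays positive definite for small $k$. □

We also require $k\,(2+160(A+1))\le\frac12$. We apply section 4.3 with this $X$ and with
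$$\varphi_j=p^2\,(t-\tfrac12)\,\pi_j^2 .$$
Since $f\ge U^2\ge\frac9{64}$ on $[\frac12,1]$ and $(pB)(\frac34)>0$, we may take $\varepsilon$ and $\eta$ so small that, for all $\beta$,
$$\|z^\circ(t)\|\ge\tfrac14\|\beta\|\ \ \text{on }[\tfrac12,1],\qquad \varepsilon\Big|\sum_j\varphi_j(\tfrac34)Q_j(\beta)\Big|\le\tfrac12(pB)(\tfrac34)\|\beta\|^2. \tag{6.1}$$

### 6.2 Construct the matrix

Write $U=\sum_{i=0}^3U_it^i$. Define the rational vector $\psi$ by
$$\psi^\top(C\omega+z^\perp)=2\sum_{i=0}^3U_i\,\omega_{i,0},$$
where $\omega_{i,0}$ is the $\beta_0$-coordinate of block $i$ of $\omega$. Then $\psi^\top z^\circ(t)=2\beta_0U(t)$.

Define $P(t)u=r$, with $r=(c,\nu,z_0)$, by
$$u=(\alpha+u_2+\psi^\top z,\ u_2,\ z),\qquad (\tfrac12-t)\alpha=c,\qquad u_2=\nu,\qquad (I-tT)z=z_0. \tag{6.2}$$
The pencil is singular only at $\frac12$, where its kernel is $\mathbb Re_1$. Let $M$ be given by (3.1) on $[0,1]$. Define $g$ by
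$$g^\top x=x_1-k\,e_1^\top P(1)^{-1}P(0)x,$$
so that $g^\top u(0)=u_1(0)-ku_1(1)$ for every curve.

Let $r_*$ have the coordinates $c=0$, $\nu=-k/4$, $\beta=(0,1,0)$, $\zeta=0$, and let $u_*(t)$ be its curve. Put $\mu=k/8$ and
$$\widetilde M=\begin{bmatrix}M&Ju_*(1)\,e_1^\top\\ e_1g^\top&\mu I_l\end{bmatrix}.$$
Write a right-hand side as $(q,q')$ with $q=JP(1)^{-1}r$, and let $L$ send it to the coordinate $\xi$ of $r$.

By Lemma 3.1 and Moreau's decomposition, $(x,x')$ solves this SOCLCP exactly when
$$x=(1-t)u\ \text{ for a contact }(t,u)\text{ of }r+x_1'r_*,\qquad \mu x'=\Pi_{\mathbb K^l}\big(-q'-(g^\top x)e_1\big). \tag{6.3}$$
Here $\Pi_{\mathbb K^l}$ is the Euclidean projection onto $\mathbb K^l$.

**Lemma 6.2.**

(a) *$u_*(t)\in\mathrm{int}\,\mathbb K$ on $[0,\frac12)$, $\ u_*(1)-\frac12e_1\in\mathbb K$, and $g^\top u_*(0)+\mu<0$.*

(b) *If $t\in[\frac12,1]$, $u\in\mathbb K$ and $P(t)u=r$, then $g^\top u\ge\frac18\|\beta\|-O(\|\zeta\|)$.*

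*Proof.* (a) We have $u_*=(2U-\frac k4,\,-\frac k4,\,z^\circ)$ with $\|z^\circ\|^2=f$. On $[0,\frac12)$ and at $1$ we have $f\le U^2$. There the first entry of $u_*$ exceeds the norm of the others by at least $U-\frac k2$. This gives the first two claims. Finally, $g^\top u_*(0)=-\frac k4(1-k)<-\mu$.

(b) For $u=(u_1,\nu,z)$, (6.2) gives
$$g^\top u=(1+k)u_1-k\big(2\nu+\psi^\top z+\psi^\top(I-T)^{-1}z\big).$$
Since $\sum_i|U_i|\le4(A+1)$, the last two terms in the parenthesis total at most $40(A+1)\|\beta\|+O(\|\zeta\|)$ in absolute value. Also $|\nu|\le u_1$, and $\|\beta\|\le4u_1+O(\|\zeta\|)$ by (6.1). Our bound on $k$ gives $g^\top u\ge\frac12u_1-O(\|\zeta\|)$, and the claim follows. □

If $q'=0$, the second condition in (6.3) says that $x'=\lambda e_1$ with $\min(\lambda,\,g^\top x+\mu\lambda)=0$.

**Lemma 6.3.** *Let $q'=0$. Suppose that $r$ has $\zeta=0$, and that its curve satisfies $g^\top u(0)\le0$ and $u(t)\in\mathbb K$ on $[0,\frac12)$. Then there is no solution with $\lambda>0$. Moreover, $\widetilde M$ has the $R_0$-property.*

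*Proof.* A solution with $\lambda>0$ needs a contact of $r+\lambda r_*$ at which $g^\top x+\mu\lambda=0$. By Lemma 6.2(a), this quantity is negative at $t=0$, and there is no contact in $(0,\frac12)$. By Lemma 6.2(b), applied to $r+\lambda r_*$, it is positive at every contact in $[\frac12,1]$.

For $r=0$ this leaves only $\lambda=0$. Since $\mathbb Re_1\cap\partial\mathbb K=\{0\}$, every contact of $r=0$ has $u=0$. □

### 6.3 Analyze the curve of an unsolvable right-hand side

**Lemma 6.4.** *If $\eta$ is sufficiently small and $(q,q')$ is unsolvable, then $L(q,q')\in\Omega$.*

*Proof.* Put $q_0=q_1'-\|\bar q'\|$. Let $\lambda\ge0$ be the first entry of $\Pi_{\mathbb K^l}(-q')/\mu$. The first entry of the projection of a vector $a$ is
$$\tfrac12(a_1+\|\bar a\|)_++\tfrac12(a_1-\|\bar a\|)_+,$$
so $-q_0\le2\mu\lambda=k\lambda/4$.

Since (6.3) has no solution with $x=0$,
$$u(1)+\lambda u_*(1)\notin\mathbb K. \tag{6.4}$$
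In particular, $u(1)\notin\mathbb K$. Since (6.3) has no solution with $x'=0$,
$$(1-t)\,g^\top u<-q_0\le k\lambda/4\quad\text{for every contact }(t,u)\text{ of }r. \tag{6.5}$$

*Step 1.* The vector $r$ has a contact. If $c=0$, this follows from (O2) at $t=\frac12$. If $c\ne0$, the curve lies in $\mathrm{int}\,\mathbb K$ just on one side of $\frac12$. On that side it either meets $\partial\mathbb K$ or reaches the end of $[0,1]$ inside $\mathbb K$.

Fix a contact $(t,u)$, which must have $t<1$. Put $x=(1-t)u$ and $s=t/(1-t)$. Then
$$r=P(0)x+sP(1)x. \tag{6.6}$$
Let $\hat u$ be the curve of $P(0)x$. For the rest of the proof, $(c,\nu,\beta,\zeta)$ denote the coordinates of $P(0)x$. The $\beta$-coordinate of $r$ is $(1+s)\beta$, so it suffices to show that $\xi\in\Omega$.

We have $\hat u(0)=x$ and $u(1)=\hat u(1)+sx$. Write $o=\hat u(1)$. By (6.4) and Lemma 6.2(a), $o+\frac\lambda2e_1\notin\mathbb K$. Together with (6.5), this gives
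$$\|\bar x\|\le x_1<ko_1+\tfrac{k\lambda}4<k\|\bar o\|-\tfrac{k\lambda}4. \tag{6.7}$$

*Step 2.* By (6.7), $\Lambda[\nu^2+\|z\|^2]=\|\bar x\|^2-k^2\|\bar o\|^2<0$. Put $E=\eta|\delta|$. Then (4.3) shows that $\delta\ne0$ and that $\nu$ and $\|\zeta\|$ are $O(E)$.

By (4.2), $\|\bar x\|=k\|\beta\|+O(E)$ and $\|\bar o\|=\|\beta\|+O(E)$. So (6.7) yields
$$\lambda=O(E),\qquad x_1=k\|\beta\|+O(E),\qquad o_1=\|\beta\|+O(E).$$
On the other hand, (6.2) gives $x_1=2c+2k\beta_0+O(E)$ and $o_1=-2c+2\beta_0+O(E)$. Hence
$$2\beta_0=\|\beta\|+O(E),\qquad c=O(E).$$

*Step 3.* By (4.1), $z^\circ(0)^\top z^\circ(1)=\theta\|\beta\|^2-\eta^2\delta^2$. Therefore
$$[o,x]=(k-\theta)\|\beta\|^2+O(E\|\beta\|),\qquad [o,o]=O(E\|\beta\|),\qquad [x,x]\ge0.$$
The vector $u(1)=o+sx$ has a positive first entry and lies outside $\mathbb K$. Thus $[o+sx,o+sx]<0$, which forces $s=O(E/\|\beta\|)$.

By (6.6), $u(t)=\hat u(t)+O(E)$ on $[t_1,\frac34]$, and the $\zeta$-coordinate of $r$ is $O(E)$. On this interval, $u_1(t)=\|\beta\|U(t)+O(E)>0$ and
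$$h(t):=[u(t),u(t)]=-\|\beta\|^2p(t)B(t)-\varepsilon\sum_j\varphi_j(t)Q_j(\beta)+O(E\|\beta\|). \tag{6.8}$$

*Step 4.* There is no contact in $[t_1,\frac34]$. Indeed, by Lemma 6.2(b) the left side of (6.5) would be at least $\frac1{32}\|\beta\|-O(E)$, while its right side is $O(E)$.

By (6.1) and (6.8), $h(\frac34)<0$. So (O1) shows that the curve is outside $\mathbb K$ on the whole interval, and $h(t_j)<0$ for every $j$. Since $B(t_j)=0$, (6.8) gives $Q_j(\beta)\ge-O(E\|\beta\|)$. Now apply (S2). □

### 6.4 Construct an unsolvable right-hand side

**Lemma 6.5.** *Every $\xi\in\Omega$ is the image under $L$ of an unsolvable right-hand side.*

*Proof.* Take $\delta>0$ small and $\beta_0=\sqrt{(\|\xi\|^2+\delta^2)/3}$. Then $2\beta_0=\|\beta\|$, and all $Q_j(\beta)>0$ by (S1). The unsolvable set is invariant under positive scaling, so we may rescale to $\|\beta\|=1$. The number $\chi=\eta^2\delta^2$ can be made as small as we wish.

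Take $q'=0$, $\zeta=0$, $\nu=-2\chi$ and $c=\chi/4$. The curve satisfies
$$u_1=U-2\chi+\frac{\chi}{2-4t},\qquad \|\bar u\|^2=U^2+pB+\varepsilon\sum_j\varphi_jQ_j(\beta)-\chi+4\chi^2 .$$
Consequently,
$$(U-2\chi)^2-\|\bar u\|^2=\chi(1-4U)-pB-\varepsilon\sum_j\varphi_jQ_j(\beta). \tag{6.9}$$
We consider three ranges of $t$.

- On $(\frac12,1]$ we have $U\ge\frac38$, $pB\ge0$ and $\varphi_j\ge0$. So (6.9) is negative, and $u_1<U-2\chi<\|\bar u\|$.
- On $[\frac38,\frac12)$ we have $u_1\ge U$. Also $pB\le0$ and $\varphi_j\le0$, so $\|\bar u\|<U$ when $\chi<\frac14$.
- On $[0,\frac38]$ we have $\varphi_j\le0$, and $-pB>0$ except at $t=0$, where $1-4U>0$. By compactness, (6.9) is positive throughout for small $\chi$. If also $\chi<k/2$, then $u_1>U-2\chi>\|\bar u\|$.

So the curve lies in $\mathrm{int}\,\mathbb K$ on $[0,\frac12)$ and outside $\mathbb K$ on $(\frac12,1]$. Since $c\ne0$, the only contact of $r$ is at $t=0$. There
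$$g^\top u(0)=u_1(0)-ku_1(1)=\tfrac12(5k-3)\chi<0.$$
Hence there is no solution with $\lambda=0$, and Lemma 6.3 excludes $\lambda>0$. □

Lemmas 6.3–6.5 prove Theorem 2.2(b).

## 7 Concluding remarks

Under the GUS property, the function $h$ of [19] has at most two positive zeros, and its sign follows a short list of patterns. We have shown that without this property, the sign of $h$ can encode any rational system of strict homogeneous quadratic inequalities. For a fixed number of cones, each rational instance of the SOCLCP can be decided in polynomial time, yet deciding solvability for all right-hand sides is ∀ℝ-complete. One cone suffices for general matrices, and two cones suffice for $R_0$ matrices.

These are worst-case results for exact rational data, and the constructions use exponentially small parameters. They make no hardness claim for symmetric matrices, for $R_0$ matrices on a single cone, or for versions of the Q-property with a prescribed numerical margin.

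## References

[1] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, Boston, 1992.

[2] G. E. Coxson. The P-matrix problem is co-NP-complete. *Math. Programming*, 64:173–178, 1994.

[3] J. Erickson, I. van der Hoog, and T. Miltzow. Smoothing the gap between NP and ∃ℝ. In *Proc. 61st IEEE Symposium on Foundations of Computer Science*, 2020.

[4] J. E. Goodman, R. Pollack, and B. Sturmfels. Coordinate representation of order types requires exponential storage. In *Proc. 21st ACM Symposium on Theory of Computing*, 1989.

[5] M. S. Gowda, R. Sznajder, and J. Tao. Some P-properties for linear transformations on Euclidean Jordan algebras. *Linear Algebra Appl.*, 393:203–232, 2004.

[6] M. S. Gowda and J. Tao. Z-transformations on proper and symmetric cones. *Math. Programming*, 117:195–221, 2009.

[7] D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity*, 14:20–52, 2005.

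[8] J. López, R. López, and H. Ramírez. Linear complementarity problems over symmetric cones: characterization of $Q_b$-transformations and existence results. *J. Optim. Theory Appl.*, 159:741–768, 2013.

[9] V. Magron, M. Safey El Din, and M. Schweighofer. Algorithms for weighted sum of squares decomposition of non-negative univariate polynomials. *J. Symbolic Comput.*, 93:200–220, 2019.

[10] M. Malik and S. R. Mohan. On Q and $R_0$ properties of a quadratic representation in linear complementarity problems over the second-order cone. *Linear Algebra Appl.*, 397:85–97, 2005.

[11] J. Matoušek. Intersection graphs of segments and ∃ℝ. arXiv:1406.2636, 2014.

[12] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math. 1346, pages 527–543. Springer, 1988.

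[13] S. Pratihar, M. S. Gowda, and K. C. Sivakumar. Linear complementarity properties of some classes of banded matrices. arXiv:2603.10322, 2026.

[14] P. W. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*, DIMACS Series 4, pages 531–554. AMS, 1991.

[15] M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Syst.*, 60:172–193, 2017.

[16] P. Tseng. Co-NP-completeness of some matrix classification problems. *Math. Programming*, 88:183–192, 2000.

[17] W. H. Yang and X. M. Yuan. The GUS-property of second-order cone linear complementarity problems. *Math. Programming*, 141:295–317, 2013.

[18] L.-H. Zhang and W. H. Yang. An efficient algorithm for second-order cone linear complementarity problems. *Math. Comp.*, 83:1701–1726, 2013.

[19] L.-H. Zhang, W. H. Yang, C. Shen, and R.-C. Li. A Krylov subspace method for large scale second order cone linear complementarity problem. Technical Report 2014-19, Department of Mathematics, University of Texas at Arlington, 2014.
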